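# Optimal Binary Classification from Positive Data with Noisy Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the guarantee for positive-confidence (Pconf) classification survives when the confidence is not known exactly? The estimation error bound of Ishida, Niu and Sugiyama assumes that each positive pattern comes with its true class posterior. We remove this assumption. For every known, weakly continuous noise channel, we determine the minimax estimation error for the zero-one and ramp losses up to constant factors, and attain it by reweighted empirical risk minimization. We then evaluate this error when the confidence comes from $k$ annotators. If the posterior is at least $c$ and the effective sample size is $N$, then $k$ of order $c^{-1}\ln N$ is necessary and sufficient for the noise-free rate. For $k$ of smaller order, we find the exponent of the error with its leading constant. For Gaussian noise of any fixed size, we show that consistent learning is possible but no polynomial rate is, and again find the exact exponent.

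## 1 Introduction

In some classification tasks only one class can be observed. Ishida, Niu and Sugiyama [1] showed that this is enough if each positive pattern $\boldsymbol x$ carries its confidence $r(\boldsymbol x)=p(y=+1\mid\boldsymbol x)$. Their method is empirical risk minimization (ERM) in which every positive pattern also acts as a negative one with weight $(1-r)/r$. Assuming $r(\boldsymbol x)\ge c>0$, their main theorem states that, with probability at least $1-\delta$,

$$
R(\hat g)-R(g^*)\le 2\pi_+\Big(1+\frac1c\Big)\Big(2L_\ell\,\mathfrak R_n(\mathcal G)+C_\ell\sqrt{\frac{\ln(2/\delta)}{2n}}\Big).\tag{1}
$$

The notation is recalled in Sections 2 and 3.

In practice, confidence comes from a rating or a few votes. The weight is a nonlinear function of $r$, so even zero-mean noise biases the objective, and (1) no longer applies. Noise is examined in [1] only experimentally.

We prove an estimation error bound for noisy confidence that implies (1) in the noise-free case. We also prove a matching lower bound, channel by channel. The table lists the resulting minimax errors up to constants. Here $N=nc/v$, where $v$ is the dimension of the model, and $\gamma=\ln\frac{1+\sqrt c}{1-\sqrt c}$.

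| Information attached to a positive pattern | Minimax error |
|---|---|
| Exact confidence | $N^{-1/2}$ |
| Votes until the first positive one ($1/\pi_+$ on average) | $N^{-1/2}$ |
| $k$ votes, $k+1\ge(\ln N)/(6c)$ | $N^{-1/2}$ |
| $k$ votes, $k+1\le(\ln N)/(20c)$ | at least $N^{-0.492}$ |
| $k$ votes, $kc=o(\ln N)$ | $e^{-(1+o(1))\Gamma}$, with $\Gamma$ given in (8) |
| $k$ votes, $N\ge25^{k+1}$ | $e^{-\gamma(k+1)}$ |
| Confidence plus Gaussian noise of fixed variance | $n^{-(\gamma+o(1))/\ln\ln n}$ |

**Related works.** Cao et al. [2] extend (1) to several classes. Their noise-robust variant needs unlabeled data, noise that preserves the most likely class, and a model containing the optimal classifier. Shinoda et al. [3] correct a parametric skew of the confidence using a known false negative rate. We need none of these assumptions. We assume instead that the noise has a known law, or that it comes from independent unbiased annotators.

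For neighboring problems, Wang et al. [4] and Kumagai et al. [5] give bounds with an additive term proportional to the confidence error. For an average of $k$ votes, such a term has order $k^{-1/2}$. An analysis of that kind thus needs $k$ of order $n$ to recover the rate $n^{-1/2}$, whereas we need order $\ln n$.

Several of our tools come from elsewhere.

- Second-moment bounds for importance weighting appear in [6], and conditionally unbiased weights in [7]. We use inverse binomial sampling [8], negative binomial moments [9], and the imaginary-noise correction of [10].
- Duality between linear estimators and two-point lower bounds was developed for scalar functionals in [11, 12, 13]. Polyanskiy and Wu [13] also evaluate such programs by complex analysis.
- Wu and Yang [14] use Chebyshev weights for support size estimation, where an exponent of the same square-root form as ours arises. Ali [15] uses Chebyshev approximation of the reciprocal in Poisson mixtures. Bernstein coefficients of Chebyshev polynomials are studied in [16].
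- Hiding randomness in a rapidly varying deterministic function is familiar from learning with deterministic labels [17].

Our contributions are the characterization of the Pconf learning problem against arbitrary learners, and its evaluation for votes and for Gaussian noise.

**Organization.** Section 2 defines the problem. Section 3 gives the learning framework, its analysis and explicit weights. Section 4 concludes, and Appendix A contains the proofs.

## 2 Problem formulation

Let $(\boldsymbol x,y)\in\mathcal D\times\{\pm1\}$, with $\mathcal D\subseteq\mathbb R^d$, have an unknown density $p(\boldsymbol x,y)$. Write $\pi_+=p(y=+1)>0$ and $r(\boldsymbol x)=p(y=+1\mid\boldsymbol x)$. The risk of $g:\mathcal D\to\mathbb R$ under a loss $\ell$ is $R(g)=\mathbb E[\ell(yg(\boldsymbol x))]$.

The learner receives $n$ independent pairs $(\boldsymbol x_i,z_i)$ with

$$
\boldsymbol x_i\sim p(\boldsymbol x\mid y=+1),\qquad z_i\mid\boldsymbol x_i\sim K_{r(\boldsymbol x_i)}.
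$$

The *channel* $(K_r)$ is a known family of Borel probability measures on a metric space. We write $\mathbb E_+$ for the expectation over one such pair, and $K_rw=\int w\,\mathrm dK_r$. The main examples are:

- *Exact confidence:* $z=r$. This is the setting of [1].
- *$k$ votes:* $z\sim\mathrm{Bin}(k,r)$, with $k\ge1$.
- *Sequential votes:* $z$ counts the negative votes before the first positive one.
- *Gaussian noise:* $z\sim\mathcal N(r,\sigma_0^2)$. Up to clipping, this is the noise in the experiments of [1].

Votes also cover noise of unknown law. Suppose that annotators report scores in $[0,1]$ that, given $\boldsymbol x$, are independent with mean $r(\boldsymbol x)$. Their laws may depend arbitrarily on the pattern and the annotator. Replacing each score by a Bernoulli variable with that mean produces votes. Hence our upper bounds for votes hold for all such annotators, and votes are the hardest case among them.

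## 3 Pconf classification with noisy confidence

We first describe a family of ERM rules, then show that it contains an optimal learner, and finally give formulas for the weights.

### 3.1 Empirical risk minimization (ERM) framework

Let $w$ be a real function of the report with $\mathbb E_+|w(z)|<\infty$. Define its *residual* by

$$
q_w(r)=1-r-rK_rw,\qquad q_w(0)=1.
$$

**Theorem 1.** *If $\ell(\pm g)$ is bounded, then*

$$
R(g)=\pi_+\mathbb E_+\big[\ell(g(\boldsymbol x))+w(z)\ell(-g(\boldsymbol x))\big]+\mathbb E_{p(\boldsymbol x)}\big[q_w(r(\boldsymbol x))\,\ell(-g(\boldsymbol x))\big].
$$

This suggests choosing $w$ with a small residual and solving

$$
\hat g_w\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \sum_{i=1}^n\big[\ell(g(\boldsymbol x_i))+w(z_i)\ell(-g(\boldsymbol x_i))\big].\tag{2}
$$

The class prior is not needed. For exact confidence, $w(z)=(1-z)/z$ has zero residual on $(0,1]$ and gives the method of [1]. If $z>0$ is an unbiased but nonconstant report, Jensen's inequality shows that this weight is too large on average.

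For sequential votes, $w(z)=z$ has zero residual on $(0,1]$. For a fixed number $k$ of votes, no weight does. To see this, put $m=k+1$ and $b_j(r)=\binom mj r^j(1-r)^{m-j}$. Since $rK_r(\{j-1\})=\frac jm b_j(r)$,

$$
q_w(r)=\sum_{j=0}^m\beta_jb_j(r),\qquad \beta_0=1,\qquad \beta_j=1-\frac jm\big(1+w(j-1)\big)\quad(j\ge1).\tag{3}
$$

The residuals are therefore exactly the real polynomials of degree at most $m$ with value $1$ at the origin. Bias has to be traded against variance.

### 3.2 Theoretical analysis

As in [1], let the functions in $\mathcal G$ be bounded by $C_g$. On $[-C_g,C_g]$, let $\ell$ be $L_\ell$-Lipschitz with $0\le\ell\le C_\ell$. We assume that minimizers exist and that suprema are measurable, and let $g^*$ minimize $R$ over $\mathcal G$.

With independent uniform signs $\sigma_i$ and $u_i=1+|w(z_i)|$, define

$$
\mathfrak R_n^w(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_iu_ig(\boldsymbol x_i).
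$$

Taking $u_i=1$ gives the usual Rademacher complexity $\mathfrak R_n(\mathcal G)$. Let $\widehat R_w$ be $\pi_+/n$ times the objective in (2), and let $R_w=\mathbb E\widehat R_w$.

**Lemma 2.** *Let $\Phi=\sup_{g\in\mathcal G}\big[(R_w-\widehat R_w)(g)-(R_w-\widehat R_w)(g^*)\big]$. Then $\mathbb E\Phi\le2\pi_+L_\ell\mathfrak R_n^w(\mathcal G)$. If $1+|w|\le C_u$, then with probability at least $1-\delta$,*

$$
\Phi\le2\pi_+C_u\Big(L_\ell\mathfrak R_n(\mathcal G)+C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}\Big).
$$

**Theorem 3.** *For every channel and weight,*

$$
\mathbb ER(\hat g_w)-R(g^*)\le2\pi_+L_\ell\mathfrak R_n^w(\mathcal G)+C_\ell\,\mathbb E_{p(\boldsymbol x)}|q_w(r(\boldsymbol x))|.\tag{4}
$$

*If $1+|w|\le C_u$, then with probability at least $1-\delta$,*

$$
R(\hat g_w)-R(g^*)\le2\pi_+C_u\Big(L_\ell\mathfrak R_n(\mathcal G)+C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}\Big)+C_\ell\,\mathbb E_{p(\boldsymbol x)}|q_w(r(\boldsymbol x))|.\tag{5}
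$$

From now on, assume that $r(\boldsymbol x)\ge c$ almost surely under $p(\boldsymbol x)$. With exact confidence, $C_u=1/c$ and the last term of (5) vanishes, so (5) implies (1). A logarithmic number of votes gives almost the same bound, for every model and loss allowed above.

**Corollary 4.** *For $k$ votes, take $w(z)=\min\{\frac{k+1}{z+1},\frac2c\}-1$. With probability at least $1-\delta$,*

$$
R(\hat g_w)-R(g^*)\le\frac{4\pi_+}{c}\Big(L_\ell\mathfrak R_n(\mathcal G)+C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}\Big)+C_\ell\,e^{-(k+1)c/8}.
$$

**Optimality for every channel.** For the rest of this subsection, $\ell(t)=\min\{1,\max\{0,1-t\}\}$ is the ramp loss. For $\pm1$-valued classifiers it is the zero-one loss. We consider models satisfying two conditions, for an integer $v\ge2$ and a constant $\kappa\ge1$.

- **(G1)** For all finite sequences of points $\boldsymbol x_i$ and numbers $u_i\ge0$, we have $\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_iu_ig(\boldsymbol x_i)\le\kappa\,(v\sum_iu_i^2)^{1/2}$.
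- **(G2)** There are disjoint cubes $Q_1,\dots,Q_v\subset\mathcal D$ such that, for each $\tau\in\{\pm1\}^v$, some $g\in\mathcal G$ has $\tau_jg\ge1$ on $Q_j$ for all $j$.

One example is the linear model $\boldsymbol\alpha^\top\boldsymbol x$ with $\|\boldsymbol x\|\le2$, $\|\boldsymbol\alpha\|\le2\sqrt v$ and $d\ge v$. Here $\kappa=4$, and the cubes are small neighborhoods of coordinate vectors. Another is the class of $\pm1$-valued halfspaces, with $v=d+1$ and cubes around the vertices of a simplex. There $\kappa$ is universal, by Dudley's integral and the uniform entropy bound for VC classes [21].

The minimax estimation error is

$$
\mathcal E_n=\inf_{\tilde g}\ \sup_{p:\ r\ge c}\ \big[\mathbb ER(\tilde g)-R(g^*)\big].
$$

The infimum ranges over all learners, including randomized ones and those whose output lies outside $\mathcal G$. For a weight $w$, set

$$
B(w)=\sup_{c\le r\le1}|q_w(r)|,\qquad V(w)=\sup_{c\le r\le1}rK_r(w^2),\qquad \Omega(w)=B(w)+\sqrt{\frac{vV(w)}n}.\tag{6}
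$$

Let $\omega$ be the infimum of $\Omega(w)$ over bounded continuous $w$. In Theorems 5–8 we assume (G1), (G2), $c\le1/4$ and $N:=nc/v>1$. Our main result is the following.

**Theorem 5.** *For every channel such that $r\mapsto K_r$ is weakly continuous on $[c,1]$,*

$$
\frac{\omega}{360}\le\mathcal E_n\le4\kappa\,\omega .
$$

*The lower bound holds even if $\pi_+=1/2$ is known. Moreover, for every measurable $w$ with $\Omega(w)<\infty$, the expected estimation error of $\hat g_w$ is at most $4\kappa\,\Omega(w)$, and*

$$
\Omega(w)\ge\tfrac34N^{-1/2}.\tag{7}
$$

Thus no way of using the reports beats the best weight by more than a constant factor. All four channels of Section 2 are weakly continuous. For exact confidence, $w(z)=(1-z)/z$ has $B=0$ and $V\le1/c$, so the benchmark is $N^{-1/2}$.

For sequential votes, $w(z)=z$ has $B=0$ and $rK_r(w^2)=(1-r)(2-r)/r\le2/c$. Hence $\Omega(w)\le\sqrt{2/N}$. The expected number of votes per pattern is $\mathbb E_+[1/r(\boldsymbol x)]=1/\pi_+$. With balanced classes, an average of two binary votes per pattern therefore gives the same minimax rate as the exact posterior.

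**A fixed number of votes.** Recall that $m=k+1$. Put $\gamma=\ln\frac{1+\sqrt c}{1-\sqrt c}$, $\Lambda=\frac12\ln N$ and

$$
\Gamma=\min\Big\{\Lambda,\ \inf_{t>0}G(t)\Big\},\qquad G(t)=\frac\gamma t\big(\Lambda+m\ln\cosh t\big).\tag{8}
$$

For $c\le1/4$, we have $2\sqrt c\le\gamma\le2(\ln3)\sqrt c\le\ln3$.

**Theorem 6.** *For $k$ votes,*

$$
\frac14\,e^{-\Gamma}\le\omega\le110\exp\Big(-\Gamma+\frac{\Gamma^2}{3\Lambda}\Big).
$$

To read this bound, use $0.4\min\{t^2,t\}\le\ln\cosh t\le\min\{t^2/2,t\}$. These inequalities give

$$
\Gamma\le\min\big\{\Lambda,\ \gamma\sqrt{m\ln N},\ \gamma m\big\},\qquad
\Gamma\asymp\min\big\{\ln N,\ \sqrt{mc\ln N},\ m\sqrt c\big\}.\tag{9}
$$

The correction $\Gamma^2/(3\Lambda)$ is at most $\min\{\Gamma/3,\,4mc\}$, and it is $o(\Gamma)$ when $mc=o(\ln N)$. For fixed $\kappa$, it follows that:

- $\mathcal E_n\asymp e^{-\Gamma}$ when $kc=O(1)$;
- $\ln(1/\mathcal E_n)=(1+o(1))\Gamma+O(1)$ when $kc=o(\ln N)$;
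- $\frac23\Gamma-O(1)\le\ln(1/\mathcal E_n)\le\Gamma+O(1)$ in all cases.

The next theorem locates the number of votes needed for the noise-free rate. It also gives the error that remains when data are unlimited.

**Theorem 7.** *For $k$ votes, the following hold.*

*(a) If $k+1\ge(\ln N)/(6c)$, then $\frac34N^{-1/2}\le\omega\le29N^{-1/2}$.*

*(b) If $k+1\le(\ln N)/(20c)$, then $\omega\ge\frac14N^{-0.492}$.*

*(c) If $N\ge25^{k+1}$, then*

$$
\frac14\Big(\frac{1-\sqrt c}{1+\sqrt c}\Big)^{k+1}\le\omega\le8\Big(\frac{1-\sqrt c}{1+\sqrt c}\Big)^{k+1}.
$$

**Gaussian noise.** Here the error tends to zero, but more slowly than any power of $n$.

**Theorem 8.** *Fix $c$, $\mathcal G$ and $\sigma_0>0$. For $z\sim\mathcal N(r,\sigma_0^2)$, as $n\to\infty$,*

$$
\mathcal E_n=\exp\Big(-(\gamma+o(1))\frac{\ln n}{\ln\ln n}\Big).
$$

The leading constant does not depend on $\sigma_0$. The lower bound also holds for clipped reports, since a learner can clip the reports itself.

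### 3.3 Implementation

The function $\Omega$ is convex and does not involve the patterns, so it can be minimized once, before training. For $k$ votes it has $k+1$ variables.

The upper bounds in Theorems 6 and 7 are attained by explicit weights. Let $T_s$ be the Chebyshev polynomial of degree $s$, and write

$$
P_s(r)=\frac{T_s\big(\frac{1+c-2r}{1-c}\big)}{T_s\big(\frac{1+c}{1-c}\big)}=\sum_{i=0}^sa_ir^i.
$$

For $s\le m$, the weight with residual $P_s$ is, by (3),

$$
w_s(z)=\frac{m(1-\beta_{z+1})}{z+1}-1,\qquad \beta_j=\sum_{i\le\min\{j,s\}}a_i\binom ji\Big/\binom mi .
$$

The degree is

- $s=\big\lfloor\frac{\Gamma}{(1+\Gamma)\gamma}\big(\Gamma-\frac{\Gamma^2}{4\Lambda}\big)\big\rfloor$ for Theorem 6,
- $s=\lfloor\Lambda/\gamma\rfloor$ for Theorem 7(a),
- $s=m$ for Theorem 7(c).

These weights can be negative. The weights of Corollary 4 and the weight for sequential votes are nonnegative, so they keep (2) convex for convex losses and linear models.

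## 4 Conclusion

The Pconf estimation error bound extends to noisy confidence. For the ramp and zero-one losses, a single convex program gives both a rate-optimal learner and the minimax error of each channel. Votes recover the noise-free rate if they are collected sequentially or if there are logarithmically many, while Gaussian noise of fixed size rules out polynomial rates.

Two questions remain open here. When $kc$ is of order $\ln N$, Theorem 5 is still tight, but our closed-form exponent is guaranteed only within a factor of $3/2$. Also, the lower bounds use irregular posteriors and the ramp or zero-one loss, so smooth posteriors or strongly convex risks may allow faster rates.

## References

[1] T. Ishida, G. Niu, M. Sugiyama. Binary classification from positive-confidence data. NeurIPS, 2018. arXiv:1710.07138.

[2] Y. Cao, L. Feng, S. Shu, Y. Xu, B. An, G. Niu, M. Sugiyama. Multi-class classification from single-class data with confidences. arXiv:2106.08864.

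[3] K. Shinoda, H. Kaji, M. Sugiyama. Binary classification from positive data with skewed confidence. arXiv:2001.10642.

[4] W. Wang et al. Binary classification with confidence difference. arXiv:2310.05632.

[5] A. Kumagai et al. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928.

[6] C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. NIPS, 2010.

[7] D. McCaffrey, J. Lockwood, C. Setodji. Inverse probability weighting with error-prone covariates. Biometrika, 2013.

[8] J. B. S. Haldane. On a method of estimating frequencies. Biometrika, 1945.

[9] M.-T. Chao, W. Strawderman. Negative moments of positive random variables. JASA, 1972.

[10] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics, 1989.

[11] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

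[12] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. Annals of Statistics, 2009.

[13] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. arXiv:1504.01227.

[15] E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

[16] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

[17] S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT, 2014.

[18] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

[19] K. Fan. Minimax theorems. PNAS, 1953.

[20] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

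[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proofs

### A.1 Proof of Theorem 1

Bayes' rule gives $\pi_+p(\boldsymbol x\mid y=+1)=r(\boldsymbol x)p(\boldsymbol x)$. The first term on the right therefore equals $\mathbb E_{p(\boldsymbol x)}[r\ell(g)+r(K_rw)\ell(-g)]$. Adding the second term gives $\mathbb E_{p(\boldsymbol x)}[r\ell(g)+(1-r)\ell(-g)]=R(g)$. ∎

### A.2 Proof of Lemma 2

We use the contraction inequality [18]: if $\varphi_i$ is $L_i$-Lipschitz, then

$$
\mathbb E_\sigma\sup_g\sum_i\sigma_i\varphi_i(g(\boldsymbol x_i))\le\mathbb E_\sigma\sup_g\sum_i\sigma_iL_ig(\boldsymbol x_i).
$$

The term of $\Phi$ involving $g^*$ has mean zero. The map $t\mapsto\ell(t)+w(z_i)\ell(-t)$ is $L_\ell u_i$-Lipschitz. Symmetrization and contraction thus give $\mathbb E\Phi\le2\pi_+L_\ell\mathfrak R_n^w(\mathcal G)$.

If $u_i\le C_u$, contraction also gives $\mathfrak R_n^w\le C_u\mathfrak R_n$. Each summand of $\widehat R_w(g)-\widehat R_w(g^*)$ has absolute value at most $\pi_+C_uC_\ell/n$. Replacing one observation therefore changes $\Phi$ by at most $2\pi_+C_uC_\ell/n$, and McDiarmid's inequality finishes the proof. ∎

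### A.3 Proofs of Theorem 3 and Corollary 4

By Theorem 1 and $|\ell(-\hat g_w)-\ell(-g^*)|\le C_\ell$,

$$
R(\hat g_w)-R(g^*)\le R_w(\hat g_w)-R_w(g^*)+C_\ell\,\mathbb E_{p(\boldsymbol x)}|q_w|.
$$

Since $\widehat R_w(\hat g_w)\le\widehat R_w(g^*)$, we have $R_w(\hat g_w)-R_w(g^*)\le\Phi$. Lemma 2 gives (4) and (5).

The weight in Corollary 4 is nonnegative, with $C_u=2/c$. Its coefficients in (3) are $\beta_j=(1-2j/(mc))_+$. For $r\ge c$, Chernoff's bound gives

$$
0\le q_w(r)\le\Pr\{\mathrm{Bin}(m,r)\le mr/2\}\le e^{-mc/8}.
$$

Now apply (5). ∎

### A.4 Proof of Theorem 5

Put $\eta=v/n=c/N$.

**Upper bound.** At $r=c$ we have $cK_cw\ge\frac34-B(w)$ and $V(w)\ge(cK_cw)^2/c$. Hence

$$
\Omega(w)\ge B(w)+\big(\tfrac34-B(w)\big)_+N^{-1/2}\ge\tfrac34N^{-1/2},
$$

which is (7). In particular, $\sqrt\eta\le\frac12N^{-1/2}\le\frac23\Omega(w)$ for every $w$.

Since $\pi_+\mathbb E_+w^2\le V(w)$, we have $\pi_+(\mathbb Eu_1^2)^{1/2}\le1+\sqrt{V(w)}$. By (4), (G1) and Jensen's inequality, the expected error of $\hat g_w$ is at most

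$$
B(w)+2\kappa\sqrt\eta\,\big(1+\sqrt{V(w)}\big)\le4\kappa\,\Omega(w).
$$

**Lower bound, step 1: duality.** For a finite signed measure $\nu$ on $[c,1]$, define a measure on reports by $A\nu=\int rK_r\,\mathrm d\nu(r)$. Let $\mu$ range over signed measures on $[c,1]$ of total variation norm at most one, and let $\rho$ range over probability measures. For bounded continuous $w$,

$$
\Omega(w)=\max_{\mu,\rho}F(\mu,\rho;w),\qquad
F=\int(1-r)\,\mathrm d\mu-\int w\,\mathrm dA\mu+\Big(\eta\int w^2\,\mathrm dA\rho\Big)^{1/2}.
$$

The set of pairs $(\mu,\rho)$ is convex and weak-* compact. The function $F$ is concave on this set, and it is continuous there because the channel is weakly continuous. It is also convex in $w$. Under these conditions, Fan's minimax theorem [19] gives $\inf_w\max_{\mu,\rho}F=\max_{\mu,\rho}\inf_wF$. So some pair $(\mu,\rho)$ has $F\ge\omega$ for all $w$.

Taking $w=0$, and then scaling an arbitrary $w$ by large factors of either sign, yields

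$$
\int(1-r)\,\mathrm d\mu\ge\omega,\qquad \Big|\int w\,\mathrm dA\mu\Big|\le\sqrt\eta\,\|w\|_{L^2(A\rho)}.
$$

Bounded continuous functions determine finite signed Borel measures on a metric space. The Hahn–Banach and Riesz theorems therefore give $\mathrm dA\mu=f\,\mathrm dA\rho$ with $\int f^2\,\mathrm dA\rho\le\eta$. Taking $w=1$ gives $|\int r\,\mathrm d\mu|\le\sqrt\eta\le\frac23\omega$, and so

$$
\Delta:=\int(1-2r)\,\mathrm d\mu\ge\omega/3.
$$

**Step 2: two laws for the confidence.** Add an atom at $c$ or at $1$ to $|\mu|+\rho$, so that the resulting measure $\nu_0$ satisfies $\int(2r-1)\,\mathrm d\nu_0=0$. Since $1-2c\ge1/2$, the atom has mass at most $4$. The total mass $M$ of $\nu_0$ thus lies in $[1,6]$.

Set $\nu_\pm=\nu_0\mp\mu/5$, with total masses $M_\pm$. Then

$$
\nu_\pm\ge\rho,\qquad M_++M_-=2M,\qquad \int(2r-1)\,\mathrm d\nu_\pm=\pm\Delta/5.
$$

Write $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Since $A\nu_\pm\ge A\rho$,

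$$
H^2(A\nu_+,A\nu_-)\le\int\frac{(2f/5)^2}{4}\,\mathrm dA\rho\le\frac{\eta}{25}.\tag{10}
$$

**Step 3: classification problems.** Let $J=\lfloor v/2\rfloor\ge v/3$. Choose signs $\tau_1,\dots,\tau_J$ and set $\tau_{J+j}=-\tau_j$. For $j\le2J$, let $p(\boldsymbol x)$ be uniform on $Q_j$ with mass $M_{\tau_j}/(2JM)$.

Cut each cube into $S$ equal slabs along one edge direction. Let $\xi(\boldsymbol x)\in[0,1)$ be the relative position of $\boldsymbol x$ across its slab. Give each slab $a$ a shift $\theta_a\in[0,1)$. On slab $a$ of $Q_j$, define

$$
r_\theta(\boldsymbol x)=D_{\tau_j}\big((\xi(\boldsymbol x)+\theta_a)\bmod1\big),
$$

where $D_\pm$ is the quantile function of $\nu_\pm/M_\pm$. For every $\theta$, the confidence has law $\nu_{\tau_j}/M_{\tau_j}$ on each slab of $Q_j$. Hence $r_\theta\ge c$ and $\pi_+=1/2$. The function supplied by (G2) for these signs shows that

$$
R(g^*)\le\frac12-\frac{\Delta}{10M}.\tag{11}
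$$

For any learner $\tilde g$, put $\tilde y=\operatorname{sign}\tilde g$, with $\operatorname{sign}0=1$. The ramp loss dominates the zero-one loss, so

$$
R(\tilde g)\ge\frac12-\frac I2,\qquad I=\int(2r_\theta-1)\,\tilde y\,p(\boldsymbol x)\,\mathrm d\boldsymbol x.\tag{12}
$$

**Step 4: the position inside a cube is uninformative.** Draw the shifts independently and uniformly. In an *ideal sample*, the pairs $(j_i,z_i)$ are drawn independently from

$$
\Pi_\tau(j,\mathrm dz)=A\nu_{\tau_j}(\mathrm dz)/(JM),
$$

and then $\boldsymbol x_i$ is drawn uniformly from $Q_{j_i}$. We couple the real sample with an ideal one.

For a real observation in slab $a$, let $\psi=(\xi(\boldsymbol x)+\theta_a)\bmod1$. The joint law of the slab, the other coordinates, $\psi$ and $z$ does not depend on $\theta$. Given the cube, the slab and the other coordinates are uniform and independent of $(\psi,z)$. Draw these variables first, for all $n$ observations.

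Next draw independent uniform variables $\theta'_1,\dots,\theta'_n$, and one more, $\theta_a^0$, for each slab. Put $\theta_a=\theta_i'$ if $i$ is the first observation in slab $a$, and $\theta_a=\theta_a^0$ if the slab is unvisited. Then $\theta$ has independent uniform coordinates and is independent of the variables drawn first. The positions $(\psi_i-\theta_{a_i})\bmod1$ give the real sample. The positions $(\psi_i-\theta_i')\bmod1$ give an ideal sample that is independent of $\theta^0$.

The samples coincide unless two observations share a slab, which has probability at most $n^2/(2S)$. Also, $r_\theta=r_{\theta^0}$ outside a set of $p$-mass at most $n/S$. Finally, on $Q_j$ the mean of $2r_{\theta^0}(\boldsymbol x)-1$ over $\theta^0$ is $\tau_j\Delta/(5M_{\tau_j})$. Therefore

$$
\mathbb EI\le\frac{\Delta}{10JM}\sum_{j=1}^J\tau_j\,\mathbb E^{\rm ideal}_\tau[\bar y_j-\bar y_{J+j}]+\frac{3n^2}S,\tag{13}
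$$

where $\bar y_j\in[-1,1]$ is the average of $\tilde y$ over $Q_j$.

**Step 5: Assouad's argument.** Suppose that $\tau$ and $\tau'$ differ in one of the $J$ free signs. By (10),

$$
H^2(\Pi_\tau,\Pi_{\tau'})\le\frac{2\eta}{25JM}\le\frac6{25n}.
$$

The total variation distance between the two ideal samples is at most $\sqrt{nH^2}<1/2$. Since $|\bar y_j-\bar y_{J+j}|\le2$, each summand in (13) has average at most $1$ over uniform $\tau$.

Combining (11)–(13), the estimation error averaged over $\tau$ and $\theta$ is at least $\Delta/(20M)-3n^2/(2S)$. Letting $S\to\infty$ gives $\mathcal E_n\ge\Delta/(20M)\ge\omega/360$. ∎

### A.5 Auxiliary results

For complex $r$, put $h(r)=|r|+|1-r|\ge1$. Every complex $r$ can be written as

$$
r=r(\zeta)=c-(1-c)\sinh^2(\zeta/2),\qquad t:=\operatorname{Re}\zeta\ge0.
$$

Equivalently, $\cosh\zeta=(1+c-2r)/(1-c)$. The line $t=0$ is mapped onto $[c,1]$, and $r(\gamma)=0$. We have $|r-c|+|1-r|=(1-c)\cosh t$ and $\cosh\gamma=\frac{1+c}{1-c}\le\frac53$. The triangle inequality then gives

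$$
h(r)\le\cosh t\le h(r)\cosh\gamma.\tag{14}
$$

Since $P_s(r(\zeta))=\cosh(s\zeta)/\cosh(s\gamma)$,

$$
|P_s(r)|\le\frac{\cosh st}{\cosh s\gamma}\le\min\big\{2e^{s(t-\gamma)},\ e^{s(t-\gamma)_+}\big\}.\tag{15}
$$

**Lemma 9.** *Let $q=\sum_{j=0}^m\beta_jb_j$ and $0\le\epsilon\le1$. If $|q(r)|\le W\,h(r)^{(1-\epsilon)m}$ for all complex $r$, then*

$$
\|\beta\|_\infty\le W\min\{\sqrt{2m},\ 2/\sqrt\epsilon\}.
$$

*Proof.* The claim is clear for $\beta_0=q(0)$ and $\beta_m=q(1)$. For $0<j<m$, put $a=j/m$ and $\chi=1-a+ae^{\mathrm i\vartheta}$. When $\chi\ne0$,

$$
\sum_l\beta_lb_l(a)e^{\mathrm il\vartheta}=\chi^mq(ae^{\mathrm i\vartheta}/\chi),\qquad h(ae^{\mathrm i\vartheta}/\chi)=1/|\chi|.
$$

For $|\vartheta|\le\pi$ we have $|\chi|^2=1-4a(1-a)\sin^2(\vartheta/2)\le\exp(-4a(1-a)\vartheta^2/\pi^2)$. Taking the $j$th Fourier coefficient gives

$$
|\beta_j|\,b_j(a)\le\frac W{2\pi}\int_{-\pi}^{\pi}|\chi|^{\epsilon m}\,\mathrm d\vartheta\le W\min\Big\{1,\sqrt{\frac{\pi}{8\epsilon ma(1-a)}}\Big\}.
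$$

The standard estimate $b_j(j/m)\ge(8ma(1-a))^{-1/2}$ [20, Ch. 10, Lemma 7] completes the proof. ∎

**Lemma 10.** *For $k$ votes and $s\le m$, let $\beta$ be the coefficients of $P_s$ in (3). Then*

$$
\Omega(w_s)\le2e^{-s\gamma}+\sqrt8\,\|\beta\|_\infty e^{-\Lambda}.
$$

*Proof.* By (15), $B(w_s)\le2e^{-s\gamma}$. Since $\|\beta\|_\infty\ge\beta_0=1$, (3) gives $|w_s(j-1)|\le2\|\beta\|_\infty m/j$. Using $1/j\le2/(j+1)$ and $\sum_jb_j(r)/(j+1)\le1/((m+1)r)$, we get

$$
rK_r(w_s^2)\le4\|\beta\|_\infty^2\sum_{j\ge1}\frac mjb_j(r)\le\frac{8\|\beta\|_\infty^2}{r}.
$$

Substituting into (6) proves the claim. ∎

We also use Hadamard's three-lines theorem. Let $f$ be bounded and analytic on the strip $0\le\operatorname{Re}\zeta\le t$, with $|f|\le W_0$ on the left edge and $|f|\le W_1$ on the right edge. Then $|f(\gamma)|\le W_0(W_1/W_0)^{\gamma/t}$ for $0\le\gamma\le t$.

### A.6 Proof of Theorem 6

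**Upper bound.** Put $\Gamma'=\Gamma-\Gamma^2/(4\Lambda)$. For $t\ge\gamma$, let $u=\gamma/t$. Convexity gives $\ln\cosh\gamma\le u\ln\cosh t$, so

$$
u\Big(\Lambda+m\ln\frac{\cosh t}{\cosh\gamma}\Big)\ge u^2\Lambda+(1-u)G(t)\ge u^2\Lambda+(1-u)\Gamma\ge\Gamma'.
$$

Together with (14), this gives

$$
e^{\Gamma't/\gamma}\le e^\Lambda h(r)^m.\tag{16}
$$

For $t<\gamma$, (16) holds because $\Gamma'\le\Lambda$ and $h\ge1$.

Take $\epsilon=1/(1+\Gamma)$ and $s=\lfloor(1-\epsilon)\Gamma'/\gamma\rfloor$. Then $s\le m$ by (9), and $s\gamma\ge\Gamma'-1-\ln3$. By (15) and (16), for all complex $r$,

$$
|P_s(r)|\le2e^{-s\gamma}e^{(1-\epsilon)\Lambda}h(r)^{(1-\epsilon)m}.
$$

Lemmas 9 and 10 now yield

$$
\Omega(w_s)\le6e\cdot e^{-\Gamma'}\Big(1+2\sqrt8\,\sqrt{1+\Gamma}\;e^{-\Lambda/(1+\Gamma)}\Big).
$$

The inequality $\ln x\le(x-1/x)/2$ for $x\ge1$, followed by the AM–GM inequality, gives

$$
\ln\sqrt{1+\Gamma}\le\frac{\Gamma}{2\sqrt{1+\Gamma}}\le\frac{\Lambda}{1+\Gamma}+\frac{\Gamma^2}{16\Lambda}.
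$$

The upper bound follows, since $\frac14+\frac1{16}<\frac13$ and $6e(1+2\sqrt8)<110$.

**Lower bound.** Fix any weight $w$, and write $\Omega$ and $V$ for $\Omega(w)$ and $V(w)$. Let $\operatorname{Re}\zeta=t\ge2\gamma$, $r=r(\zeta)$ and $a=|r|/h(r)$. We claim that

$$
1\le a/c\le5\,|1+\zeta/\gamma|^2.\tag{17}
$$

For the first inequality, note that $|\tanh(\zeta/2)|^2\ge\tanh^2\gamma=4c/(1+c)^2\ge2c$. Hence

$$
\frac a{1-a}=\Big|\frac r{1-r}\Big|=\frac{|c-\tanh^2(\zeta/2)|}{1-c}\ge\frac c{1-c}.
$$

For the second, we have $a\le c+|\zeta|^2$. This is trivial if $|\zeta|\ge1$, and otherwise $a\le|r|\le c+|\sinh(\zeta/2)|^2\le c+|\zeta|^2$. Now use $\gamma^2\le5c$ and $|1+\zeta/\gamma|^2\ge1+|\zeta|^2/\gamma^2$. This proves (17).

We have $|b_j(r)|=h(r)^mb_j(a)$, and $a\in[c,1]$ by (17). The Cauchy–Schwarz inequality gives

$$
|q_w(r)|\le|1-r|+h(r)^m\,aK_a|w|\le h(r)^m\big(1+\sqrt{aV}\big).
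$$

Moreover, $\sqrt V\le\Omega\sqrt{N/c}$ by (6), and $1\le\frac43\Omega\sqrt N$ by (7). Define

$$
f(\zeta)=\frac{q_w(r(\zeta))}{1+\zeta/\gamma}.
$$

By (14) and (17), on the line $\operatorname{Re}\zeta=t$,

$$
|f|\le\big(\tfrac43+\sqrt5\big)\,\Omega\, e^\Lambda\cosh^mt\le4\,\Omega\, e^\Lambda\cosh^mt.
$$

On $\operatorname{Re}\zeta=0$ we have $|f|\le B(w)\le\Omega$. The numerator of $f$ is entire and $2\pi\mathrm i$-periodic, so $f$ is bounded and analytic on the strip. Since $f(\gamma)=1/2$, the three-lines theorem gives $\frac12\le4^{\gamma/t}\,\Omega\, e^{G(t)}$. Thus

$$
\Omega\ge\tfrac14e^{-G(t)}\qquad\text{for all }t\ge2\gamma.\tag{18}
$$

It remains to consider $t=2\gamma u$ with $0<u<1$. Concavity of $\tanh$ gives $\tanh(ux)\ge u\tanh x$ for $x\ge0$. Integrating, $\ln\cosh t\ge u^2\ln\cosh2\gamma$. With $X=m\ln\cosh2\gamma$, we obtain $G(t)\ge\frac12(\Lambda/u+uX)$.

If $X\ge\Lambda$, the right-hand side is at least $\Lambda$. If $X<\Lambda$, it decreases in $u$ on $(0,1]$, so it is at least $G(2\gamma)$. Hence $\Gamma=\min\{\Lambda,\inf_{t\ge2\gamma}G(t)\}$, and (7) and (18) give $\Omega\ge\frac14e^{-\Gamma}$. ∎

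### A.7 Proof of Theorem 7

(a) The lower bound is (7). We have $\gamma\tanh\gamma\ge4c/(1+c)\ge3.2c$, and $\Lambda\le3mc$ by assumption. Thus $s=\lfloor\Lambda/\gamma\rfloor$ satisfies $s\le\frac{15}{16}m\tanh\gamma\le m$.

Convexity of $\ln\cosh$ and (14) give $(t-\gamma)_+\tanh\gamma\le\ln h(r)$. By (15), $|P_s(r)|\le h(r)^{15m/16}$, so Lemma 9 gives $\|\beta\|_\infty\le8$. Since $e^{-s\gamma}\le3e^{-\Lambda}$, Lemma 10 yields $\Omega(w_s)\le(6+8\sqrt8)e^{-\Lambda}\le29N^{-1/2}$.

(b) By (9), $\Gamma\le2(\ln3)\sqrt{mc\ln N}\le0.492\ln N$. Apply Theorem 6.

(c) The lower bound follows from Theorem 6 and $\Gamma\le\gamma m$. For the upper bound, (14) gives $e^t\le2\cosh t\le\frac{10}3h(r)$. Hence $|P_m(r)|\le2e^{-m\gamma}(10/3)^mh(r)^m$. Apply Lemma 9 with $\epsilon=0$, and then Lemma 10 with $e^\Lambda\ge5^m$:

$$
\Omega(w_m)\le2e^{-m\gamma}\big(1+\sqrt8\,\sqrt{2m}\,(2/3)^m\big)\le8e^{-m\gamma}.
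$$

The last step uses $\sqrt{2m}\,(2/3)^m\le1$. ∎

### A.8 Proof of Theorem 8

Below, $C$ denotes constants depending only on $c$ and $\sigma_0$.

**Upper bound.** For $s\ge1$, the function $f(r)=(1-r-P_s(r))/r$ is a real polynomial of degree less than $s$. It is bounded by $2/c$ on $[c,1]$. Bernstein's growth inequality says that a polynomial of degree at most $s$ bounded by $1$ on $[c,1]$ is bounded by $e^{st}$ at $r(\zeta)$. With (14), this gives $|f(r)|\le(2/c)(4h(r))^s$ for all complex $r$.

Let $\xi_1,\xi_2$ be independent standard normal variables, and define the real weight $w(z)=\mathbb Ef(z+\mathrm i\sigma_0\xi_2)$. The law of $\Xi=\xi_1+\mathrm i\xi_2$ is rotation invariant, so $K_rw=\mathbb Ef(r+\sigma_0\Xi)=f(r)$. Hence $q_w=P_s$. By Jensen's inequality and $\mathbb E|\Xi|^{2s}=2^ss!$,

$$
V(w)\le(2/c)^2\,\mathbb E(4+8\sigma_0|\Xi|)^{2s}\le(Cs)^s.
$$

Fix $\epsilon\in(0,1)$ and take $s=\lfloor(1-\epsilon)\ln N/\ln\ln N\rfloor$. For large $N$ we have $Cs\le\ln N$, so $V(w)\le N^{1-\epsilon}$ and $\Omega(w)\le2e^{-s\gamma}+N^{-\epsilon/2}$. Apply Theorem 5, and then let $\epsilon\downarrow0$.

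**Lower bound.** Let $w$ be bounded and continuous, and write $\Omega=\Omega(w)$. With $\lambda=(r-1)/\sigma_0$, the formula

$$
K_rw=\mathbb E\big[w(1+\sigma_0\xi_1)\,e^{\lambda\xi_1-\lambda^2/2}\big]
$$

extends $K_rw$ to an entire function of $r$. Since $\mathbb E|e^{\lambda\xi_1-\lambda^2/2}|^2=e^{|\lambda|^2}$ and $K_1(w^2)\le V(w)$, we have $|K_rw|\le\sqrt{V(w)}\,e^{|\lambda|^2/2}$.

Using (6), (7) and $h(r)\le e^t$, we obtain

$$
|q_w(r(\zeta))|\le\Omega\exp(\Lambda+Ce^{2t})\qquad\text{on }\operatorname{Re}\zeta=t.
$$

The function $q_w(r(\zeta))$ is entire and $2\pi\mathrm i$-periodic. It is bounded by $\Omega$ on $\operatorname{Re}\zeta=0$ and equals $1$ at $\zeta=\gamma$. For $t\ge\gamma$, the three-lines theorem therefore gives

$$
\Omega\ge\exp\Big(-\frac\gamma t\big(\Lambda+Ce^{2t}\big)\Big).
$$

For large $N$, choose $t$ with $e^{2t}=\Lambda/\ln\Lambda$. The exponent becomes $-(\gamma+o(1))\ln N/\ln\ln N$, uniformly in $w$. Theorem 5 and $\ln N=\ln n+O(1)$ complete the proof. ∎
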